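# Online Resource Procurement for Several VM Types Sharing an Edge Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud reservation is tied to one type of virtual machine (VM), whereas edge hardware can run any type. We study a hybrid edge-cloud system in which $m$ types of unit-size, one-slot requests share $w$ edge VMs, and an on-demand VM costs at most $\kappa$ times as much as edge processing. We ask how much this sharing raises the best competitive ratio, in the worst case over prices and reservation periods. When $m$ is unrestricted, we find the optimal deterministic ratio exactly for every $w$ and $\kappa$. It is at most $1+\sqrt\kappa$ and tends to this value as $w\to\infty$. In the same limit, the optimal randomized ratio tends to $\beta/(1-e^{-\beta})$, where $(\beta-1)e^\beta=\kappa-1$. Its supremum over $w$ is $\log^{2-o(1)}\kappa$ for large $\kappa$. When $m$ is given, we find the optimal deterministic ratio up to an absolute constant factor. For large $m$ and $\kappa$, it first rises and then falls as the edge grows.

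**Index Terms.** Edge computing, reserved instances, competitive analysis.

## I. Introduction

An edge node that runs out of local capacity can rent cloud VMs on demand, or reserve them for a fixed period against an upfront fee. Dinh, Liang, Quek and Shin [1] formulated the resulting online problem. They obtained the competitive ratio $\max\{6,2p/\lambda\}$, where $p$ and $\lambda$ are the per-slot costs of an on-demand VM and an edge VM.

Their price tables list two instance types, but their model contains one. In a pure cloud system this loses nothing, because different types form independent problems. With an edge node, the types compete for the same local VMs. Reserving a VM of one type frees an edge VM, which can then spare another type an on-demand rental. When the edge overflows, the node must therefore decide *which* type to reserve, as well as when.

This paper asks what that choice costs, and whether a larger edge makes it easier. Let $\kappa$ bound the ratio $p/\lambda$ of every type. Treating the types independently gives a ratio of $O(\kappa)$. We show that some dependence on $\kappa$ is unavoidable once the edge is shared, and we determine it.

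Our upper bounds allow each type its own prices and reservation period, with each request occupying one VM for one slot. Optimality refers to the worst case over these prices and periods. The contributions are as follows.

- With an unrestricted number of types, we find the optimal deterministic ratio exactly, for every edge capacity $w$ and every $\kappa$ (Proposition 1). It is at most $1+\min\{w+1,\sqrt\kappa\}$. The algorithm overbooks the edge by a fixed factor and charges the types a toll for using it.
- In the same setting, we find the exact limit of the optimal randomized ratio as $w\to\infty$ (Proposition 2). For large $\kappa$ it is $\ln\kappa-\ln\ln\kappa+o(1)$. The supremum over $w$ is larger: it lies between $\Omega(\log^2\kappa/\log\log\kappa)$ and $O(\log^2\kappa)$ (Proposition 3). This lower bound uses a theorem of Levin [16].
- With $m$ types and $k=\min\{m,w\}$, the optimal deterministic ratio is $\Theta\big(1+\min\{k,\sqrt{\kappa k/w}\}+\log\min\{k,\kappa\}\big)$ (Proposition 4).

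Section II reviews related work, and Section III gives the model. Section IV presents the toll algorithm and its deterministic guarantee. Section V treats randomization, and Section VI treats a given number of types. Section VII evaluates the formulas, and Section VIII concludes.

## II. Related Work

The closest works concern one VM type. Without an edge, Wang *et al.* [2] obtained the optimal ratios, which are $2$ and $e/(e-1)$ when reserved VMs carry no usage charge. Brokerage and richer pricing options were studied in [3], [4], and the edge node was added in [1]. We know of no competitive analysis of type-specific reservations coupled through a shared edge.

These problems descend from ski rental [5] and the Bahncard problem [6], [7]. The parking permit problem [8] offers several durations for the same resource, and Coester and Turoczy [9] recently found its exact deterministic ratio. The expression $\beta/(1-e^{-\beta})$ also appears as the recursive step of their randomized lower bound. Our lower bounds need only one duration. Combinatorial ski rental [10] has several resources and admits constant ratios under assumptions on the costs. Our rent is convex in the number of rented items, and no constant ratio is possible.

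Our problem is also one of online covering [11]–[14], where the usual guarantees depend on the size or sparsity of the constraints. We seek sharp guarantees in terms of $\kappa$ and $w$, including guarantees that do not grow with the number of types. Superlogarithmic information-theoretic lower bounds for randomized online set cover are due to Doron-Arad and Naor [15] and Levin [16].

We borrow several tools. Our single-type subroutine adapts the threshold algorithms of [2], [7] to varying prices. It follows offline optima of the past, as in [17], and its analysis uses a standard exchange from discrete convexity [18]. Scaling before rounding comes from online set cover [11], [12]. Section VI combines the aligned intervals of [1], [3] with multiplicative updates in the style of [12], [13]. Our deterministic adversaries resemble the one for paging [19].

## III. System Model and Problem Statement

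### A. Cloud's and Edge's Resources

There are $m$ VM types and $T$ slots. In slot $t$, the edge node sees $d_{j,t}$ requests of type $j$ and then makes its decisions. A reserved VM of type $j$ costs $\gamma_j>0$ upfront. It serves only type $j$ and lasts for $\tau_j$ slots, including the current one. The edge has $w\ge1$ VMs, each of which can serve one request of any type per slot.

As in [1], we subtract the usage charge of a reserved VM from all per-slot prices of its type. A request then costs $0$ on a reserved VM, $\lambda_j$ at the edge, and $p_j$ on demand. For a given $\kappa>1$, we assume
$$0<\lambda_j\le p_j\le\kappa\lambda_j ,$$
and we write $\sigma_j=p_j-\lambda_j$. The subtraction removes the same amount from every solution. Hence our upper bounds also hold for the total cost, and our lower bounds hold for it when the usage charges are zero.

### B. Problem Formulation

A *schedule* gives the number $R_{j,t}$ of type-$j$ reservations made up to slot $t$. It is a nondecreasing integer sequence, with $R_{j,t}=0$ for $t\le0$. The number of active reservations and the *residual* demand are
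$$n_{j,t}=R_{j,t}-R_{j,t-\tau_j},\qquad x_{j,t}=(d_{j,t}-n_{j,t})^+ .$$

The edge should serve the $w$ residual requests with the largest savings $\sigma_j$. Let $Q_x(s)=\sum_{j:\sigma_j>s}x_j$. Then a residual vector $x$ costs
$$F(x)=\sum_j\lambda_jx_j+\int_0^\infty\big(Q_x(s)-w\big)^+ds. \tag{1}$$
We will often use
$$\int_0^\infty Q_x(s)\,ds=\sum_j\sigma_jx_j\le(\kappa-1)\sum_j\lambda_jx_j. \tag{2}$$
The goal is to minimize
$$c=\sum_j\gamma_jR_{j,T}+\sum_{t=1}^TF(x_t). \tag{3}$$
Let $c^*$ be the offline optimum. For $m=1$, this is problem $\mathscr P_1$ of [1]. We also use (1) and (3) to define the cost of real-valued schedules.

### C. Competitive Ratios

**Definition 1.** An online algorithm is $\zeta$-competitive if $\mathbb E[c]\le\zeta c^*$ for every fixed demand sequence. Let $\zeta_{\rm det}(m,w,\kappa)$ be the best deterministic ratio in the worst case over all admissible prices, periods and horizons with $m$ types. Let $\zeta_{\rm det}(w,\kappa)=\sup_m\zeta_{\rm det}(m,w,\kappa)$. Define $\zeta_{\rm rand}(w,\kappa)$ in the same way for randomized algorithms.

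Our algorithms do not use $T$, and our lower bounds hold even if it is known.

**Remark 1.** Except in Proposition 3, the lower bounds use identical types with $\lambda_j=1$, $p_j=\kappa$, $\gamma_j=\gamma$ and $\tau_j=T$. A total residual of $X$ then costs $f(X)=X+(\kappa-1)(X-w)^+$.

## IV. Online Procurement with an Edge Toll

### A. A Subroutine for One Type

Fix a type and drop its index. Suppose that each residual request in slot $i$ costs $y_i$, and that the upfront fee is discounted by a factor $z\in(0,1]$. The offline optimum of the first $t$ slots is
$$P_t(z)=\min_R\Big\{z\gamma R_t+\sum_{i\le t}y_i\,(d_i-R_i+R_{i-\tau})^+\Big\}. \tag{4}$$
Among its minimizers, let $N_t(z)$ be the largest value of $R_t$, and let $U_t(z)$ be the smallest residual in slot $t$. Put $N_t=P_t=0$ for $t\le0$. The next lemma shows that $N_t(z)$ is itself a good online schedule.

**Lemma 1.** For every $z$, we have $N_t\ge N_{t-1}$ and $(d_t-N_t+N_{t-\tau})^+\le U_t$.

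*Proof.* Among the minimizers for horizon $t$ with last residual $U_t$, choose $B$ with the largest $B_t$. We claim that $B_s\ge N_s$ for every $s<t$. The lemma follows, since then $N_t\ge B_t\ge B_{t-1}\ge N_{t-1}$ and $N_t-N_{t-\tau}\ge B_t-B_{t-\tau}$.

Suppose that a minimizer $A$ for horizon $s$ has $A_s>B_s$. Let $\chi_i=1$ if $i>s$, or if $i\le s$ and $A_i>B_i$. Let $\chi_i=0$ otherwise. Define $A'=A-\chi$ up to slot $s$ and $B'=B+\chi$ up to slot $t$. Up to slot $s$,
$$A'=\max\{A-1,\min\{A,B\}\},\qquad B'=\min\{B+1,\max\{A,B\}\}.$$
Hence both are schedules. Together they make as many reservations as $A$ and $B$.

Consider a slot $i\le s$ with $\chi_i-\chi_{i-\tau}=1$. There $A$ has strictly more active reservations than $B$, and the exchange moves one from $A$ to $B$. If $\chi_i-\chi_{i-\tau}=-1$, the roles are reversed. Since $(d_i-n)^+$ is convex in $n$, the sum of the two residuals does not increase in either case. In a slot $i>s$, we have $\chi_i-\chi_{i-\tau}\ge0$, so the residual of $B$ does not increase.

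The combined cost has therefore not increased, so $B'$ is also a minimizer. Its last residual is $U_t$ and $B'_t=B_t+1$, which contradicts the choice of $B$. ∎

Now fix the earlier prices, and write $U_t(z,y)$ for the value of $U_t(z)$ when $y_t=y$. Only finitely many schedules matter in (4), so the minimum is concave and piecewise linear in $y$. Its right derivative is $U_t(z,y)$, and its value at $y=0$ is $P_{t-1}(z)$. Thus $U_t(z,\cdot)$ is nonincreasing and right-continuous, and
$$P_t(z)-P_{t-1}(z)=\int_0^{y_t}U_t(z,y)\,dy. \tag{5}$$
Similarly, $P_T(0^+)=0$, and $P_T'(z)=\gamma N_T(z)$ at all but finitely many $z$.

Fix a parameter $\beta>1$. We average over $z$ in one of two modes, and denote the averages by bars.

- **Mode D:** $z=1$, and we set $\rho=1+\beta$.
- **Mode R:** $z$ has density $\beta e^{\beta z}/(e^\beta-1)$ on $(0,1]$, and we set $\rho=\beta/(1-e^{-\beta})$.

**Lemma 2.** In both modes, $\gamma\bar N_T+\beta\bar P_T\le\rho P_T(1)$.

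*Proof.* In Mode D, use $\gamma N_T(1)\le P_T(1)$. In Mode R, use $\int_0^1e^{\beta z}(P_T'+\beta P_T)\,dz=e^\beta P_T(1)$. ∎

### B. Algorithm Description

Each type runs the subroutine. Its price is its edge cost plus a common toll, capped at its on-demand price. The toll rises until the demand that still prefers the edge is at most $(\rho/\beta)w$.

> **Algorithm 1 (Toll Procurement).** In each slot $t$:
>
> 1. For $s\ge0$, let $H(s)=\sum_{j:\sigma_j>s}\bar U_{j,t}(\lambda_j+s)$.
> 2. Set the toll $\pi_t=\min\{s\ge0:\beta H(s)\le\rho w\}$.
> 3. Fix the prices $y_{j,t}=\lambda_j+\min\{\pi_t,\sigma_j\}$.
> 4. Set $\bar R_{j,t}=\bar N_{j,t}$ for every $j$.

The toll exists because $H$ is nonincreasing, right-continuous and eventually zero. By Lemma 1, $\bar R$ is nondecreasing. In Mode D it is an integer schedule. In Mode R it is real-valued, and Section V rounds it.

### C. Performance Guarantee

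**Lemma 3.** For any tolls $\pi_t\ge0$ and the prices of step 3,
$$c^*\ge\sum_jP_{j,T}(1)-w\sum_t\pi_t .$$

*Proof.* The integral in (1) is at least $\int_0^{\pi_t}(Q_x(s)-w)\,ds$. Hence $F(x)\ge\sum_jy_{j,t}x_j-w\pi_t$. Apply this to each slot of an optimal schedule, and use (4) for each type. ∎

The next lemma reduces the analysis to an inequality in one variable.

**Lemma 4.** Suppose that
$$(Q-w)^+\le\frac{\beta-1}{\kappa-1}\,Q+(\beta Q-\rho w)^+ \tag{6}$$
for all integers $Q\ge0$ in Mode D, or for all reals $Q\ge0$ in Mode R. Then $\bar R$ costs at most $\rho c^*$.

*Proof.* Fix a slot and omit its index. By Lemma 1 and convexity, the residuals of $\bar R$ satisfy $\bar x_j\le\bar U_j(y_j)$. Define
$$\Lambda=\sum_j\lambda_j\bar U_j(\lambda_j),\qquad Q(s)=\sum_{j:\sigma_j>s}\bar U_j\big(\lambda_j+\min\{s,\pi\}\big).$$
For $s<\sigma_j$, we have $\lambda_j\le\lambda_j+\min\{s,\pi\}\le y_j$. Since $\bar U_j$ is nonincreasing, (1) and (2) give
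$$F(\bar x)\le\Lambda+\int_0^\infty(Q(s)-w)^+ds,\qquad \int_0^\infty Q(s)\,ds\le(\kappa-1)\Lambda .$$
For $s<\pi$, we have $Q(s)=H(s)>\rho w/\beta$. For $s\ge\pi$, we have $Q(s)\le H(\pi)\le\rho w/\beta$. In Mode D, $Q(s)$ is an integer. Integrating (6) therefore yields
$$F(\bar x)\le\beta\Big(\Lambda+\int_0^\pi H(s)\,ds\Big)-\rho w\pi\le\beta\sum_j\int_0^{y_j}\bar U_j(y)\,dy-\rho w\pi .$$
Sum over the slots using (5), and add the upfront fees. The cost of $\bar R$ is at most
$$\sum_j\big(\gamma_j\bar N_{j,T}+\beta\bar P_{j,T}\big)-\rho w\sum_t\pi_t .$$
By Lemmas 2 and 3, this is at most $\rho c^*$. ∎

For an integer $Q\ge1$, let $a(Q)=f(Q)/Q=1+(\kappa-1)(1-w/Q)^+$. Define
$$\beta_{\rm d}=\max_{Q\ge1}\ \min\Big\{a(Q),\frac{\kappa}{a(Q)}\Big\}. \tag{7}$$
The inner minimum equals $1$ for $Q\le w$, exceeds $1$ for $Q>w$, and tends to $1$. Hence the maximum is attained at some $Q>w$.

**Proposition 1.** For every $w\ge1$ and $\kappa>1$,
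$$\zeta_{\rm det}(w,\kappa)=1+\beta_{\rm d}.$$
Algorithm 1 attains this ratio in Mode D with $\beta=\beta_{\rm d}$. Moreover, $\beta_{\rm d}\le\min\{w+1,\sqrt\kappa\}$, and $\beta_{\rm d}\to\sqrt\kappa$ as $w\to\infty$.

*Proof.* For the upper bound, we check (6). It is trivial for $Q=0$, so let $Q\ge1$ and $a=a(Q)$. The left side equals $(a-1)Q/(\kappa-1)$, which settles the case $a\le\beta$. If $a>\beta$, then (7) gives $a\beta\ge\kappa$, and $w=Q(\kappa-a)/(\kappa-1)$. The right side minus the left side is then at least
$$\frac{Q}{\kappa-1}\Big[(\beta-1)+\beta(\kappa-1)-(1+\beta)(\kappa-a)-(a-1)\Big]=\frac{Q(a\beta-\kappa)}{\kappa-1}\ge0 .$$

For the lower bound, let $Q$ attain (7), and put $a=a(Q)$ and $\varepsilon=1-w/Q$. Use Remark 1 with an integer $\gamma>\kappa$ and $T=\gamma^2$. There are $Q$ *lanes*, each with its own list of $T$ types. In every slot, each lane issues one request of its current type. If the algorithm holds a reservation for that type by the end of the slot, the lane advances to its next type.

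Let $r$ be the number of requests covered by reservations, so that at most $r+Q$ types are requested. Put $S=QT$ and $G=\gamma(r+Q)$. Each covered request uses a different reservation and saves at most $\kappa$. Since $\gamma Q=S/\gamma$, the algorithm pays
$$c\ge aS+(\gamma-\kappa)r\ge(1-\kappa/\gamma)(aS+G).$$

Offline, we may reserve nothing, or reserve every requested type, or reserve the types of the $Q-w$ lanes that used the fewest. With $y=G/S$, these choices give
$$c^*\le S\min\{a,\ y,\ 1-\varepsilon+\varepsilon y\}.$$
If $y\le1$, then $(a+y)/y\ge1+a$. If $y\ge\kappa$, then $(a+y)/a\ge1+\kappa/a$. On $[1,\kappa]$, the function $(a+y)/(1-\varepsilon+\varepsilon y)$ is monotone, with endpoint values $1+a$ and $1+\kappa/a$. Thus $c/c^*\ge(1-\kappa/\gamma)(1+\beta_{\rm d})$, and we let $\gamma\to\infty$.

Finally, $\min\{a,\kappa/a\}\le\sqrt\kappa$, and $a(Q)\ge\kappa/(w+1)$ for $Q>w$. The values $a(Q)$ rise from $1$ toward $\kappa$ in steps of at most $(\kappa-1)/w$, which gives the limit. ∎

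## V. Randomized Online Procurement

### A. Algorithm Description

Define $\beta_{\rm r}>1$ and $\rho_{\rm r}$ by
$$(\beta_{\rm r}-1)e^{\beta_{\rm r}}=\kappa-1,\qquad \rho_{\rm r}=\frac{\beta_{\rm r}}{1-e^{-\beta_{\rm r}}}. \tag{8}$$
Then $\rho_{\rm r}\to e/(e-1)$ as $\kappa\to1$, and $\rho_{\rm r}=\ln\kappa-\ln\ln\kappa+o(1)$ as $\kappa\to\infty$.

> **Algorithm 2 (Rounded Toll Procurement),** with a scale $L\ge1$.
>
> 1. At the start, draw independent uniform variables $\xi_j\in[0,1)$.
> 2. Run Algorithm 1 in Mode R with $\beta=\beta_{\rm r}$.
> 3. Reserve according to $R_{j,t}=\lfloor L\bar R_{j,t}+\xi_j\rfloor$.

Let $\bar n_{j,t}$ and $\bar x_{j,t}$ be the active reservations and residuals of $\bar R$. We have $\mathbb E R_{j,t}=L\bar R_{j,t}$. Also, $n_{j,t}$ equals $L\bar n_{j,t}$ rounded up or down, with mean $L\bar n_{j,t}$, independently across types.

### B. Performance Guarantee

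**Lemma 5.** The schedule $\bar R$ in Algorithm 2 costs at most $\rho_{\rm r}c^*$.

*Proof.* For $Q\le\rho w/\beta=w/(1-e^{-\beta})$, we have $(Q-w)^+\le e^{-\beta}Q$. By (8), this is (6). Beyond that point, the left side of (6) has slope $1$ and the right side has a larger slope. Apply Lemma 4. ∎

**Lemma 6.** If a random variable $X$ has mean $\mu\ge0$ and variance at most $\mu$, then
$$\mathbb E(X-w)^+\le(\mu-w)^++\frac{\mu}{2\sqrt w}.$$

*Proof.* Let $\delta=|\mu-w|$. Since $\mathbb E|X-w|\le\sqrt{\mu+\delta^2}$,
$$\mathbb E(X-w)^+-(\mu-w)^+\le\frac{\sqrt{\mu+\delta^2}-\delta}{2}\le\frac{\mu}{2(\sqrt\mu+\delta)} .$$
As $w\ge1$, we have $\sqrt w-\sqrt\mu=(w-\mu)/(\sqrt w+\sqrt\mu)\le\delta$, which completes the proof. ∎

**Proposition 2.** With $L=1$, Algorithm 2 has competitive ratio $\rho_{\rm r}\big(1+\frac{\kappa-1}{2\sqrt w}\big)$. For every $\kappa>1$,
$$\lim_{w\to\infty}\zeta_{\rm rand}(w,\kappa)=\rho_{\rm r}.$$

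*Proof.* Fix a slot. Since demands are integers, $x_j$ has mean $\bar x_j$ and takes at most two consecutive nonnegative integer values. Its variance is therefore at most its mean. By independence, Lemma 6 applies to $Q_x(s)$ for every $s$. Then (1) and (2) give $\mathbb EF(x)\le\big(1+\frac{\kappa-1}{2\sqrt w}\big)F(\bar x)$. The upper bound follows from Lemma 5.

For the lower bound, write $\beta=\beta_{\rm r}$, $u=1-(1+\beta)e^{-\beta}$ and $Q=\lfloor w/u\rfloor$. Use $Q$ lanes as in Proposition 1. This time, each lane advances independently with probability $q$ after each slot, and $\gamma=\kappa/q$.

Given the past, a new reservation serves at most $1/q$ requests in expectation. Each covered request saves at most $\kappa$, so the expected saving is at most the fee. Hence every online algorithm has $\mathbb E[c]\ge Tf(Q)$.

To bound the optimum, continue the process beyond $T$, and let $b=\lfloor\beta/q\rfloor$. Reserve each type that appears by slot $T$ and lasts more than $b$ slots. The expected fees are $\gamma Q(1+q(T-1))(1-q)^b$. In a slot $t>b$, each lane is independently uncovered with probability
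$$\sum_{l=1}^b l\,q^2(1-q)^{l-1}=1-(1+bq)(1-q)^b .$$
Let $T\to\infty$ and then $q\to0$. The fees per slot tend to $\kappa Qe^{-\beta}$, and the total residual tends to a binomial variable with mean $Qu\le w$. A $\zeta$-competitive algorithm must satisfy $\mathbb E[c]\le\zeta\,\mathbb E[c^*]$ on this distribution. Thus Lemma 6 gives
$$\zeta_{\rm rand}(w,\kappa)\ge\frac{f(Q)}{\kappa Qe^{-\beta}+w+(\kappa-1)\sqrt w/2}.$$
By (8), as $w\to\infty$ the right side tends to
$$\frac{1+(\kappa-1)(1-u)}{\kappa e^{-\beta}+u}=\frac{\beta^2}{\beta(1-e^{-\beta})}=\rho_{\rm r}. \qquad ∎$$

For a smaller edge, a substantial loss in rounding cannot be avoided. To show this we use Levin's theorem [16] with equally many sets and elements. It states that, for all sufficiently large $n$, every randomized algorithm for online set cover with $n$ sets and $n$ elements has competitive ratio $\Omega(\log^2n/\log\log n)$, whatever its running time.

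**Proposition 3.** With $L=4+4\ln\kappa$, Algorithm 2 is $L\rho_{\rm r}$-competitive for every $w\ge1$. This ratio is $O(\log^2\kappa)$ for large $\kappa$. Conversely, for large $\kappa$ and $w=\lfloor\kappa^{1/3}\rfloor$,
$$\zeta_{\rm rand}(w,\kappa)=\Omega(\log^2\kappa/\log\log\kappa).$$

*Proof.* Fix a slot and a value $s$, and put $X=Q_x(s)$ and $\mu=Q_{\bar x}(s)$. Only the types in $J=\{j:\sigma_j>s,\ L\bar n_j<d_j\}$ contribute to $X$. Let $D$, $M$ and $Y$ be the sums over $J$ of $d_j$, $\bar n_j$ and $n_j$, respectively, and let $h=D-w$. Then $X-w=h-Y$ and $\mu\ge D-M$. There are three cases.

1. If $h\le0$, then $(X-w)^+=0$.
2. If $h\ge1$ and $M\le h/2$, then $(X-w)^+\le h\le2(\mu-w)$.
3. If $h\ge1$ and $M>h/2$, then $\mu\ge(1-1/L)D\ge1$. Since $Y$ is a sum of independent Bernoulli variables with total mean $LM$,
$$\mathbb E(h-Y)^+\le\mathbb Ee^{h-Y}\le e^{h-(1-1/e)LM}\le e^{h(1-L/4)}\le\mu/\kappa .$$

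In all cases, $\mathbb E(X-w)^+\le2(\mu-w)^++\mu/\kappa$. Also $\mathbb Ex_j\le\bar x_j$, so (1) and (2) give $\mathbb EF(x)\le2F(\bar x)$. The expected fees are $L$ times those of $\bar R$. The upper bound follows from Lemma 5.

For the lower bound, take a set cover instance with $n=w$. A set of cost $g$ becomes a type with $\gamma=p=g$, $\lambda=g/\kappa$ and $\tau=T=n$. Each arriving element occupies one slot. Let $g_0$ be the cost of its cheapest set. Issue one request for each set that contains the element and costs at most $ng_0$. Pad the slot to $w+1$ requests with dummy types, which are priced like the cheapest set and used only in this slot. All dummy types that might be needed are listed in advance.

Given a procurement algorithm, buy a set when its type is first reserved. If the element remains uncovered, buy its cheapest set. In that event, the procurement algorithm has reserved one of this slot's dummies or rented a VM on demand, at cost at least $g_0$. Hence the cover costs at most $c$.

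Let $C$ be the optimal cover cost, so that $g_0\le C$ for every element. Offline, reserve the sets of an optimal cover in slot $1$. If none of an element's requested sets is among them, then $ng_0<C$, and we also reserve its cheapest set. The fees total at most $2C$. Each slot now has at most $w$ residual requests, each costing at most $nC/\kappa$ at the edge. Thus $c^*\le2C+n^3C/\kappa\le3C$. A procurement ratio of $\zeta$ therefore gives a set cover ratio of $3\zeta$, and Levin's theorem applies. ∎

## VI. Online Procurement with a Given Number of Types

The adversary in Proposition 1 uses many more types than there are edge VMs. We now show that a deterministic algorithm can do better when $w$ is large compared with $m$.

### A. Algorithm Description

The algorithm tolerates an overflow of less than
$$h=\max\{1,\ \sqrt{mw/\kappa},\ w/\kappa\}$$
requests. It makes two kinds of reservations and uses both.

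> **Algorithm 3 (Procurement with Overflow Tolerance).**
>
> 1. *Base reservations.* For each type, follow $N_{j,t}(1)$ with the constant price $y_{j,t}=\lambda_j$.
> 2. *Counters.* For each type $j$, cut time into intervals of $\tau_j$ slots. Reset a counter $v_j$ to zero at the start of each interval. Write $b_j=\lfloor v_j\rfloor$, and reserve one extra VM whenever $b_j$ increases.
> 3. *Sweep.* In each slot, let $s$ run from $0$ to $\max_j\sigma_j$. With the slot's demands and the current counters, define
> $$A=\{j:\sigma_j>s,\ d_j>b_j\},\qquad X=\sum_{j\in A}(d_j-b_j),\qquad Z=\sum_{j\in A}d_j-w .$$
> Call the point $(t,s)$ *heavy* if $X\ge w+h$. At heavy points, raise each $v_j$ with $j\in A$ according to
> $$\gamma_j\frac{dv_j}{ds}=g_j:=b_j+\frac Zm+\frac{Z(d_j-b_j)}{X}.$$

The rates change only finitely often in each slot, so the sweep is well defined. At a heavy point,
$$Z=\sum_{j\in A}b_j+(X-w)\ge\sum_{j\in A}b_j+h. \tag{9}$$

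### B. Performance Guarantee

Let $\Gamma$ be the integral of $Z$ over the heavy points, summed over all slots.

**Lemma 7.** Algorithm 3 costs at most $(3+m/h)c^*+4\Gamma$.

*Proof.* Lemma 3 with zero tolls gives $\sum_jP_{j,T}(1)\le c^*$. Hence the base fees are at most $c^*$. By Lemma 1 and (5), we also have $\sum_{t,j}\lambda_jx_{j,t}\le c^*$. By (9), $\sum_{j\in A}g_j\le3Z$, so the extra fees are at most $3\Gamma$.

It remains to bound the integral in (1). Counters only grow within a slot, so the slot's final residuals satisfy $Q_x(s)\le X$. By (9), the heavy points contribute at most $\Gamma$.

If $h=1$, the other points contribute nothing, since $X$ is an integer. If $h>1$, they satisfy $(Q_x(s)-w)^+\le hQ_x(s)/w$. By (2), they contribute at most $(\kappa h/w)c^*$. In this case $\kappa h/w$ equals either $m/h$ or $1$. ∎

**Lemma 8.** With $K=\min\{m,\kappa+1\}$, we have $\Gamma\le\big(6+4m/h+4\ln(2K)\big)c^*$.

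*Proof.* Fix an optimal schedule, with residuals $x^*$. For each type $j$ and each of its intervals, let $o_j$ count the optimal type-$j$ reservations that are active somewhere in the interval. A reservation meets at most two intervals. Hence the sum of $\gamma_jo_j$ over all types and intervals is at most $2c^*$.

At a heavy point, let $V=(Q_{x^*}(s)-w)^+$. Then $V+\sum_{j\in A}\min\{d_j,o_j\}\ge Z$. By (9), the types with $b_j\ge2o_j$ contribute at most $Z/2$ to this sum. Let $A'$ consist of the other types in $A$, and put $q_j=\min\{d_j,o_j,Z\}$. Capping the remaining terms at $Z$ preserves the inequality, so
$$Z\le2V+2\sum_{j\in A'}q_j. \tag{10}$$
The integral of $V$ over all slots is at most $c^*$.

At a heavy point, $Z/X\ge h/(w+h)\ge1/(\kappa+1)$. Therefore $g_j$ is at least each of $b_j$, $Z/m$ and $d_j/(\kappa+1)$. It follows that
$$\frac{q_j}{g_j}\le\frac{o_jm}{h},\qquad\text{and}\qquad\frac{q_j}{g_j}\le\min\Big\{K,\frac{o_j}{b_j}\Big\}\quad\text{if } b_j\ge1 .$$
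Within one interval, the integral of $g_j$ while $b_j$ keeps one value is at most $\gamma_j$. So the integral of $q_j$ over that interval's heavy points with $j\in A'$ is at most
$$\gamma_j\Big(\frac{o_jm}h+\sum_{b=1}^{2o_j-1}\min\Big\{K,\frac{o_j}b\Big\}\Big)\le\gamma_jo_j\Big(\frac mh+\int_0^2\min\Big\{K,\frac1v\Big\}dv\Big).$$
The last integral equals $1+\ln(2K)$. Sum over all types and intervals, and use (10). ∎

**Proposition 4.** For all $m,w\ge1$ and $\kappa>1$, with $k=\min\{m,w\}$,
$$\zeta_{\rm det}(m,w,\kappa)=\Theta\Big(1+\min\Big\{k,\sqrt{\frac{\kappa k}{w}}\Big\}+\log\min\{k,\kappa\}\Big).$$
The implied constants are absolute.

*Proof.* If $w\le m$, the upper bound follows from Proposition 1. If $w>m$, it follows from Lemmas 7 and 8, since $m/h\le\min\{m,\sqrt{\kappa m/w}\}$.

Write $\zeta=\zeta_{\rm det}(m,w,\kappa)\ge1$. We prove a lower bound for each nonconstant term, using Remark 1 and a new value of $h$ each time.

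*1) The square-root term.* Let $h=\lceil\sqrt{kw/\kappa}\rceil$. We claim that
$$\frac1\zeta\le\frac{2h}k+\frac{w}{\kappa h}. \tag{11}$$
This is trivial if $h>k/2$. Otherwise, use $k$ types, $\gamma=\kappa h$ and $T=\lceil k/2\rceil$. Call a type *live* until the algorithm reserves it. If more than $k/2$ types are live at the start of a slot, spread $w+h$ requests over them, with at least one for each. Otherwise issue none.

Suppose that $T'$ slots have requests. In each of them, the algorithm reserves a VM or rents at least $h$ on demand, so $c\ge\gamma T'$. Either $T'=T$ or at least $k/2$ types were reserved, so also $c\ge\gamma k/2$.

Offline, choose $h$ types that are live at the start of slot $T'$, and reserve one VM of each in slot $1$. Then $c^*\le\gamma h+wT'$, which proves (11). The right side of (11) is at most $2/k+3\sqrt{w/(\kappa k)}$. Hence $\zeta\ge\frac15\min\{k,\sqrt{\kappa k/w}\}$.

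*2) The logarithmic term.* Let $T=\lfloor\log_2\min\{k,\sqrt\kappa\}\rfloor$, which we may assume is positive. Put $\gamma=\kappa$ and $h=\lfloor w/2^T\rfloor\ge w/2^{T+1}$. Start with $2^T$ live types. In each slot, spread $w+h$ requests over the live types, with at least $h$ for each. Afterwards, keep live the half that hold the fewest reservations.

Let $a_t$ count the algorithm's reservations for the live types of slot $t$, after its decisions in that slot, and let $a_0=0$. In slot $t$ it reserves at least $a_t-a_{t-1}/2$ VMs and rents at least $(h-a_t)^+$ on demand. Thus
$$c\ge\kappa\sum_{t=1}^T\Big(\frac{a_t}2+(h-a_t)^+\Big)\ge\frac{\kappa hT}2 .$$
Offline, reserve $h$ VMs of a type that stays live throughout. This gives $c^*\le\kappa h+wT\le2\kappa h$, because $2^{T+1}T\le4^T\le\kappa$. Hence $\zeta\ge T/4$. ∎

**Remark 2.** Fix $m$ and $\kappa$, and let the edge grow. Up to constants, the ratio rises linearly in $w$ until it reaches $\min\{m,\sqrt\kappa\}$. It stays there until $w$ is about $\max\{m,\kappa/m\}$. It then falls as $w^{-1/2}$ to $1+\log\min\{m,\kappa\}$. At first, a larger edge holds more types among which the algorithm must guess. Later, the cost of running a full edge pays for the wrong guesses.

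## VII. Numerical Results

Table I evaluates (7) and (8); it involves no simulation. The first row covers both instance types in [1]. With the power figures, electricity price and zero usage charge used there, their price ratios are $0.067/0.03\approx2.23$ and $0.105/0.0425\approx2.47$.

**Table I.** The guarantee of [1] for one type, and the optimal ratios for an unrestricted number of types.

| $\kappa$ | Bound of [1] | Det., $w=1$ | Det., $w=10$ | Det., $w\to\infty$ | Rand., $w\to\infty$ |
|---|---|---|---|---|---|
| 2.5 | 6 | 2.43 | 2.56 | 2.58 | 1.84 |
| 10 | 20 | 2.82 | 4.08 | 4.16 | 2.39 |
| 100 | 200 | 2.98 | 11.00 | 11.00 | 3.73 |
| 1000 | 2000 | 3.00 | 11.89 | 32.62 | 5.44 |

The matching lower bounds use long reservation periods and many types. A particular price list, or a single type, may admit a smaller ratio.

## VIII. Conclusion

We studied an edge node shared by VM types that are reserved separately. Sharing makes the worst-case competitive ratio depend on the price ratio $\kappa$. With an unrestricted number of types, a toll on an overbooked edge attains the optimal deterministic ratio at every capacity, and the optimal randomized ratio in the limit of large capacity. With a given number of types, we found the deterministic ratio up to a constant factor, and its order peaks at an intermediate capacity. The exact constants for a given number of types, and the exact randomized ratio at finite capacity, remain open.
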